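# From One Trader to a Whole Market: Optimal Competitive Ratios for Online Allocation under Any Horizon Information

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the value of horizon information in markets where any number of inventories compete for batches of requests. We first prove an equivalence that holds for every convex single-inventory problem and every form of horizon information: a competitive ratio is achievable in the market if and only if one inventory can win a game against adversarial tolls. We then solve this game for one-way trading with any price set, any salvage price and any finite structure of horizon information, and give an optimal algorithm. In particular, we obtain the optimal ratio of fractional edge-weighted matching with $N$ batches and no disposal, for every $N$ and every set of weights. For weights in $[L,U]$, this ratio equals that of one-way trading until $N$ reaches about $\sqrt2\,\ln^{3/2}(U/L)$, and is strictly larger afterwards. We also show that a rate limit of $1/k$ per slot acts by dividing a known horizon by $k$.

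## 1 Introduction

In the One-way Trading Problem (OTP), a seller converts one divisible inventory at prices in $[L,U]$ that arrive online (El-Yaniv et al., 2001). Anonymous (2027) asks how much the seller gains from information about the horizon. With $\theta=U/L$ and at most $N$ slots, that paper shows that the optimal competitive ratio is

$$\alpha_{\rm L}(N)=1+(N-1)\bigl(1-\theta^{-1/(N-1)}\bigr).\tag{1}$$

The applications that motivate OTP, such as advertising and cloud allocation, involve many inventories. A request served by one inventory is lost to the others, and different inventories may expire at different times. For such markets, optimal ratios are known in two extreme cases. Feng and Niazadeh (2025) treat $N$ batches with one price per inventory. Ma and Simchi-Levi (2020) treat arbitrary price sets with no horizon information. To our knowledge, no optimal ratio was known when general price sets and horizon information are both present.

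We show that the market problem is equivalent to a problem for one inventory, with no loss in the ratio. Our results are as follows.

**(i) General markets (Section 3).** For every convex online problem, the market has an $\alpha$-competitive algorithm exactly when a one-inventory *toll game* can be won (Theorem 1). For packing problems, it follows that sharing demand raises the optimal ratio by at most $1/(e-1)$, whatever is known about the horizon (Theorem 2).

**(ii) Trading with any horizon information (Section 4).** For trading inventories, the toll game is OTP with a modified benchmark. A recursion in one state variable gives its exact solution (Theorem 3). The *Market Clearing Algorithm (MCA)* attains the resulting ratio (Theorem 4).

**(iii) Markets with $N$ slots (Section 5).** One formula contains the optimal ratios of El-Yaniv et al., of Feng and Niazadeh, and of Ma and Simchi-Levi (Corollary 1). It shows that weighted matching has exactly the ratio (1) up to a threshold in $N$ (Theorem 5).

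**(iv) Rate limits (Section 5).** With a limit of $1/k$ per slot and an exact horizon $N$ divisible by $k$, the optimal ratio is that of $N/k$ unrestricted slots (Theorem 6). Even for one inventory, the previous guarantee was that of $N-k+1$ slots (Wang et al., 2025).

Appendix A discusses earlier work and the ideas we borrow. All proofs are in Appendices B–G.

## 2 Preliminaries

**Convex Online Problems.** A problem $\Pi$ is a set of finite input sequences $\omega=(\omega_1,\dots,\omega_T)$, whose lengths may differ. Each input specifies a finite set of actions, some of which are called *offers*. After seeing $\omega_t$, the decision-maker chooses a vector $x_t$ with one amount in $[0,1]$ per action.

Each $\omega\in\Pi$ has a compact convex set $X_\omega\ni0$ of feasible vectors $x=(x_1,\dots,x_T)$. It also has a continuous concave payoff $f_\omega$ on $X_\omega$, with $f_\omega(0)\ge0$. Horizon information is expressed by which sequences belong to $\Pi$. The definition also accommodates rate limits, concave returns and convex production costs.

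**Markets.** A market over a family $\mathcal F$ of problems has any finite number of *inventories*. Inventory $i$ has a known problem $\Pi_i\in\mathcal F$ and its own sequence $\omega^i\in\Pi_i$. Slot $t$ reveals the inputs of the inventories that are still open, together with finitely many *requests*. Request $j$ is a constraint

$$\sum_e A_{je}x_e\le d_j,\qquad A_{je},d_j\ge0,\tag{2}$$

on the offers $e$ of that slot. The objective is the sum of the payoffs.

In a *matching instance*, all $A_{je}$ are 0 or 1, each offer belongs to one request, and each request contains at most one offer of each inventory. A request is then an online vertex with demand $d_j$, and its offers are its edges.

**Competitive Ratio.** An algorithm is $\alpha$-competitive, for $\alpha\ge1$, if it is always feasible and $\mathbb E[\mathrm{ALG}(I)]\ge\mathrm{OPT}(I)/\alpha$ for every instance $I$. The optimal ratio is the infimum of such $\alpha$.

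**Horizon Trees.** A horizon tree is a finite rooted tree of depth at least one. All leaves are *marked*, and other non-root nodes may be marked as well. An inventory starts at the root. At the start of each slot it moves to a child, which the adversary chooses and reveals. It may close at the end of the slot if the node is marked, and it must close at a leaf.

A latest horizon, a window and an exact horizon are paths with suitable marks. Branching describes information that arrives over time, such as advance notice of the end.

**The Multi-inventory Trading Problem (MTP).** A *trading inventory* holds one unit of stock. Its type consists of:

- a compact price set $P\subset(0,\infty)$, with minimum $L$ and maximum $U$;
- a *floor* $\ell\in[0,L]$, with $\ell<U$;
- a horizon tree.

In each slot it receives finitely many offers with prices in $P$. While open, it can also sell at the floor, and this action is subject to no request. Sales are irrevocable and the payoff is the revenue. Other stock sizes are covered by rescaling.

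MTP is the market of trading inventories. OTP is the case of one inventory with $P=[L,U]$, $\ell=L$ and no requests. Matching instances with $\ell=0$ are fractional edge-weighted matching with batch arrivals and no disposal.

## 3 General Markets: Equivalence with One Inventory

In this section, we replace the competition among inventories by charges that a single inventory pays.

### 3.1 The Toll Game

Fix $\Pi$ and $\alpha$. In the *toll game*, the adversary presents a sequence $\omega\in\Pi$. With each input it announces a toll $\beta_e\ge0$ on every offer. Other actions have toll zero. The player decides online, and wins if $x\in X_\omega$ and

$$f_\omega(x)-\beta\cdot x\ \ge\ \max_{y\in X_\omega}\Bigl\{\frac{f_\omega(y)}{\alpha}-\beta\cdot y\Bigr\}.\tag{3}$$

The benchmark's payoff is divided by $\alpha$, but its tolls are paid in full.

**Theorem 1.** *(Market Equivalence) For every family $\mathcal F$ of convex online problems and every $\alpha\ge1$, the following are equivalent.*

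*(i) For each $\Pi\in\mathcal F$, the player has a winning strategy in the toll game.*

*(ii) The market over $\mathcal F$ has a deterministic $\alpha$-competitive algorithm.*

*(iii) For each $\Pi\in\mathcal F$, some randomized algorithm is $\alpha$-competitive on the matching instances whose inventories all have problem $\Pi$.*

The proof is in Appendix B. Primal-dual analyses commonly verify one inequality for each inventory. Theorem 1 shows that the inequality (3) loses nothing: if it cannot be guaranteed, then a hard matching instance exists. The theorem also shows that general constraints (2) are no harder than matching constraints, and that a mixed market is no harder than its hardest type.

### 3.2 The Cost of Sharing Demand

Call $\Pi$ a *packing problem* if every $X_\omega$ is downward closed and $f_\omega(x)=p\cdot x$, where each $p_e\ge0$ is revealed with its action.

**Theorem 2.** *(Universal Transfer) Let $\Pi$ be a packing problem. If the market with one inventory has an $\alpha_1$-competitive algorithm, then the market with any number of inventories has an algorithm with ratio*

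$$\frac1{1-e^{-1/\alpha_1}}\ \le\ \alpha_1+\frac1{e-1}.$$

The proof is in Appendix C. Any gain that horizon information brings to one inventory therefore carries over to the market, up to an additive $0.582$. Ordinary online matching has $\alpha_1=1$ and market ratio $e/(e-1)$, so the constant cannot be improved.

## 4 MTP: The Optimal Ratio for Every Horizon Tree

In this section, we solve the toll game for trading inventories and turn the solution into an explicit algorithm.

### 4.1 From Tolls to Shadow Prices

For a given type and $\alpha$, define

$$h(\varphi)=\max_{p\in P\cup\{\ell\}}\Bigl\{\frac p\alpha-(p-\varphi)^+\Bigr\},\qquad\varphi\in[\ell,U].\tag{4}$$

This function is continuous and nondecreasing, and $0\le h(\varphi)\le\varphi/\alpha$.

The *shadow game* is one-way trading on the given horizon tree with prices $\varphi_t\in[\ell,U]$. The trader wins if the revenue at closing is at least $\max_t h(\varphi_t)$.

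**Lemma 1.** *(Shadow Prices) For a trading inventory, the toll game has a winning strategy if and only if the shadow game has one.*

The proof is in Appendix D.1. The other inventories thus affect a trader only by changing the benchmark from $\varphi/\alpha$ on $P$ to $h(\varphi)$ on $[\ell,U]$.

### 4.2 The Optimal Competitive Ratio

Let $s$ be the remaining stock. Let $z$ be the revenue plus $\ell s$, which is what the trader would have after liquidating at the floor. Initially $z=\ell$. Selling $x$ at price $\varphi$ raises $z$ by $(\varphi-\ell)x$.

We attach two functions to each node $v$. The *reserve* $\sigma_v(z)\in[0,\infty]$, for $z\ge\ell$, is the stock that must remain after trading at $v$. The *target* $g_v(\varphi)$ is the value of $z$ that must be reached when price $\varphi$ appears at $v$. Set $\sigma_v=0$ at the leaves, and define from the leaves upward

$$g_v(\varphi)=\min\bigl\{z\ge\ell:\ z-\ell\sigma_w(z)\ge h(\varphi)\text{ for all marked }w\text{ at or below }v\bigr\},\tag{5}$$

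$$\sigma_v(z)=\max_{u\text{ child of }v}\ \sup_{\ell<\varphi\le U}\Bigl\{\frac{(g_u(\varphi)-z)^+}{\varphi-\ell}+\sigma_u\bigl(\max\{z,g_u(\varphi)\}\bigr)\Bigr\}.\tag{6}$$

When $\ell=0$, the term $\ell\sigma_w$ is read as zero.

**Theorem 3.** *(Optimal Result for MTP) MTP has an $\alpha$-competitive algorithm, deterministic or randomized, if and only if $\sigma_{\rm root}(\ell)\le1$ for every permitted type.*

The proof is in Appendix D. When $P=[L,U]$ and $\ell=L$, we have $h(\varphi)=\varphi/\alpha$, so the shadow game is OTP itself. With this floor, any number of inventories is exactly as hard as one, for every horizon tree. This includes horizon windows, for which Anonymous (2027) gives an algorithm that is optimal within its own parametrization.

### 4.3 The Market Clearing Algorithm (MCA)

An inventory that arrives at node $u$ with value $z$ posts the supply curve

$$Q(\varphi)=\sup_{\ell<\psi\le\varphi}\frac{(g_u(\psi)-z)^+}{\psi-\ell},\qquad Q(\ell)=\lim_{\varphi\downarrow\ell}Q(\varphi).\tag{7}$$

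Write $i(e)$ for the inventory of offer $e$, and let $X_i=\sum_{e:\,i(e)=i}x_e$. Let $\mathcal D$ be the set of offer vectors with entries in $[0,1]$ that satisfy the current requests. An allocation $x\in\mathcal D$ and prices $\varphi_i\in[\ell_i,U_i]$ *clear the market* if:

- **(C1)** $x$ maximizes $\sum_e(p_e-\varphi_{i(e)})x_e$ over $\mathcal D$;
- **(C2)** $X_i\le Q_i(\varphi_i)$ for every $i$, with equality when $\varphi_i>\ell_i$.

Appendix D.3 obtains such a pair from one convex-concave saddle-point problem.

> **Algorithm 1: Market Clearing Algorithm (MCA)**
>
> 1. **Initialize** $z_i\leftarrow\ell_i$ and $s_i\leftarrow1$ for every inventory.
> 2. **In each slot:**
>    1. Observe the node $u_i$ and the offers of each open inventory, and observe the requests.
>    2. Form the curves (7), and find $(x,\varphi)$ that clears the market.
>    3. Allocate $x$. Set $z_i\leftarrow z_i+(\varphi_i-\ell_i)X_i$ and $s_i\leftarrow s_i-X_i$.
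>    4. If $u_i$ is marked, sell at the floor until $s_i=\sigma_{u_i}(z_i)$.

**Theorem 4.** *(MCA Optimality) If $\sigma_{\rm root}(\ell)\le1$ for every inventory, then MCA is well defined, feasible and $\alpha$-competitive.*

The proof is in Appendix D.3. By Theorem 3, MCA attains every ratio that any algorithm can attain.

## 5 MTP with $N$ Slots: Explicit Ratios

In this section, we evaluate the recursion in the cases where it reduces to a single maximization.

### 5.1 A Unified Formula

Let $\bar h=\max\{\ell,h\}$ and $\varphi_0=\ell$, and define

$$F_N(\alpha)=\sup_{\ell<\varphi_1\le\dots\le\varphi_N\le U}\ \sum_{t=1}^N\frac{\bar h(\varphi_t)-\bar h(\varphi_{t-1})}{\varphi_t-\ell}.\tag{8}$$

**Corollary 1.** *(Optimal Ratio for $N$ Slots) Suppose that the horizon is exactly $N$, or that $\ell=0$ and the horizon tree has depth $N$. Then $\alpha$ is achievable if and only if $F_N(\alpha)\le1$. This remains true if all inventories share one horizon.*

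The proof is in Appendix E. Write $\alpha^*(N)$ for the resulting optimal ratio. With $\ell=0$, only the latest horizon matters. The benefit of an earliest horizon found by Anonymous (2027) therefore depends on the guaranteed opportunity to sell at a floor.

Three known results are special cases. The first two follow from the AM-GM inequality.

- **One price, $\ell=0$.** Here $F_N=N\bigl(1-(1-1/\alpha)^{1/N}\bigr)$. Hence $1/\alpha^*(N)=1-(1-1/N)^N$, as in Feng and Niazadeh (2025).
- **$P=[L,U]$, $\ell=L$.** Here $\alpha^*(N)$ is the root $\alpha_{\rm Ex}(N)$ of $\alpha=N\bigl(1-(\frac{\alpha-1}{\theta-1})^{1/N}\bigr)$, as in El-Yaniv et al. (2001).
- **$P=\{p_1<\dots<p_n\}$, $\ell=p_0=0$, $N\to\infty$.** Here $F_N$ increases to $\int dh/\varphi=-\sum_j\ln\bigl(1-\frac{1-p_{j-1}/p_j}{\alpha}\bigr)$. Setting this equal to 1 gives the ratio of Ma and Simchi-Levi (2020).

### 5.2 When Matching Is Exactly as Hard as Trading

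Here we take $\ell=0$ and $P=[L,U]$, which is $N$-batch matching with bounded edge weights.

**Corollary 2.** *(Two Batches) If $\theta\le(3+\sqrt5)/2$, then $\alpha^*(2)=(1+\sqrt\theta)^2/(1+2\sqrt\theta)$. Otherwise $\alpha^*(2)=2-1/\theta=\alpha_{\rm L}(2)$.*

For longer horizons, let $\alpha_{\rm L}'$ denote the derivative of (1) in $N$.

**Theorem 5.** *(Horizon Threshold) Let $\theta>1$ and $N\ge3$, and put $\Delta=\bigl(\sqrt{\alpha_{\rm L}(N)}-\sqrt{\alpha_{\rm L}(N)-1}\bigr)^2$.*

*(i) If $\alpha_{\rm L}(N)\ge2$ and $\alpha_{\rm L}'(N)\ge\Delta$, then $\alpha^*(N)=\alpha_{\rm L}(N)$.*

*(ii) If $\alpha_{\rm L}(N)-\alpha_{\rm L}(N-1)<\Delta$, then $\alpha^*(N)>\alpha_{\rm L}(N)$.*

*(iii) Fix $\varepsilon\in(0,1)$ and let $\theta$ be sufficiently large. Then equality holds for all $N\le(1-\varepsilon)\sqrt2\ln^{3/2}\theta$, and fails for all $N\ge(1+\varepsilon)\sqrt2\ln^{3/2}\theta$.*

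The proofs are in Appendices E and F. The adversary can use a slot either to raise prices or to exploit uncertainty about which inventories will be needed later. When slots are scarce, raising prices is the better use of every slot, and the matching constraints cost nothing.

### 5.3 Rate Limits Divide the Horizon

Suppose now that each inventory can sell at most $1/k$ per slot, floor sales included, where $k$ is a positive integer. The limit also binds the offline optimum.

**Theorem 6.** *(Rate-Limited Trading) For every price set and floor, and every exact horizon $N\ge k$, the optimal ratio lies between $\alpha^*(\lfloor N/k\rfloor)$ and $\alpha^*(\lceil N/k\rceil)$. In particular, if $k$ divides $N$, the optimal ratio of rate-limited OTP is $\alpha_{\rm Ex}(N/k)$.*

The proof is in Appendix G. Wang et al. (2025) guarantee $\alpha_{\rm Ex}(N-k+1)$ for rate-limited OTP. At $N=2k$, their bound is unbounded as $k$ and $\theta$ grow, whereas the optimal ratio is below 2.

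### 5.4 Numerical Results

The table evaluates the formulas above for $\ell=0$ and $P=[L,U]$. The last column is the root of $-\ln(1-1/\alpha)+(\ln\theta)/\alpha=1$.

| $U/L$ | $\alpha^*(2)$ | $\alpha^*(3)$ | $N\to\infty$ |
|---|---|---|---|
| 1 | 1.333 | 1.421 | 1.582 |
| 5 | 1.800 | 2.106 | 2.842 |
| 100 | 1.990 | 2.800 | 5.705 |

For $U/L=100$, Theorem 5 shows that matching and trading have the same ratio at $N=12$ and different ratios at $N=14$.

## 6 Conclusion and Future Work

The optimal ratio of a market is determined by a game for one inventory. For trading inventories, this game is one-way trading with a modified benchmark, and we have solved it for every horizon tree.

Our results concern divisible allocations and an unrestricted number of inventories. Theorems 1 and 2 assert that algorithms exist and make no claim about their running time. The lower bound of Theorem 3 lets inventories close at different times. It also holds for one shared horizon when $\ell=0$, when the horizon is exact, or when $P=[\ell,U]$. In the remaining cases, we do not know whether the promise of a shared horizon improves the ratio.

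## References

Alaei, S. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 2014.

Anonymous. The power of knowing horizons in one-way trading: A unified framework for optimal competitive ratios. Submission to ICLR, 2027.

Buchbinder, N., Jain, K., and Naor, J. Online primal-dual algorithms for maximizing ad-auctions revenue. *ESA*, 2007.

Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 2011.

Devanur, N. and Jain, K. Online matching with concave returns. *STOC*, 2012.

Devanur, N., Jain, K., and Kleinberg, R. Randomized primal-dual analysis of RANKING for online bipartite matching. *SODA*, 2013.

Ekbatani, F., Feng, Y., and Niazadeh, R. Online resource allocation with buyback: Optimal algorithms via primal-dual. *EC*, 2023.

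El-Yaniv, R., Fiat, A., Karp, R., and Turpin, G. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.

Feng, Y. and Niazadeh, R. Batching and optimal multi-stage bipartite allocations. *Management Science*, 2025. arXiv:2211.16581.

Karp, R., Vazirani, U., and Vazirani, V. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.

Lin, Q., Yi, H., Pang, J., Chen, M., Wierman, A., Honig, M., and Xiao, Y. Competitive online optimization under inventory constraints. *POMACS*, 2019.

Lin, Q., Mo, Y., Su, J., and Chen, M. Competitive online optimization with multiple inventories: A divide-and-conquer approach. *POMACS*, 2022.

Lindermayr, A., Megow, N., and Paul, L. Consistency-robustness tradeoffs for online bipartite allocation with multiple stages. arXiv:2609.15837, 2026.

Ma, W. and Simchi-Levi, D. Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios. *Operations Research*, 2020.

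Niazadeh, R. and Udwani, R. Modern primal-dual frameworks for prior-free online resource allocation. arXiv:2606.15501, 2026.

Wang, Y., Nourmohammadi Sigaroudi, H., Sun, B., Ardakanian, O., and Tan, X. Knowing when to stop matters: A unified framework for online conversion under horizon uncertainty. arXiv:2502.03817, 2025.

## A Related Works

### A.1 One-way Trading

Selling just enough to protect a target ratio is the threat-based principle of El-Yaniv et al. (2001), which Lin et al. (2019) developed further. Recursion (6) applies it to the targets (5). Anonymous (2027) introduced the step of selling part of the stock at the earliest horizon while keeping a reserve, and the last step of MCA follows that idea. Wang et al. (2025) study notices, predictions and rate limits. These papers all concern one inventory.

### A.2 Online Allocation with Many Inventories

Dividing revenue between requests and inventories is the standard primal-dual method (Buchbinder et al., 2007; Devanur et al., 2013; see Niazadeh and Udwani, 2026). Hiding the future behind a random permutation of inventories goes back to Karp et al. (1990).

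Devanur and Jain (2012), Ma and Simchi-Levi (2020), and Ekbatani et al. (2023) obtain tight ratios from conditions on one resource, each in a specific model without horizon information. The last of these also finds a regime in which many resources are no harder than one. Theorem 1 gives a tight one-inventory condition for every convex problem.

Lin et al. (2022) reduce many trading inventories to one with a small loss. Their guarantee has the form of Theorem 2 with $\alpha_1=1+\ln\theta$. The same expression occurs for offline separable assignment (Calinescu et al., 2011). Alaei (2014) gives an approximate many-to-one reduction in a Bayesian setting.

### A.3 Batch Arrivals

Feng and Niazadeh (2025) solve a convex program with a stage-dependent regularizer in each batch, and MCA follows this design. Their results cover vertex weights and, with free disposal, edge weights. Lindermayr et al. (2026) add predictions for vertex weights and AdWords. Neither treats general price sets without disposal, floors, or uncertain expiry.

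## B Proof of Theorem 1

We use two standard facts.

*Compactness.* A deterministic rule assigns a point of a cube to each history, so the set of all rules is compact by Tychonoff's theorem. Being feasible and $\alpha$-competitive on one instance is a closed condition. So is winning one play $(\omega,\beta)$. Hence, if no rule succeeds everywhere, there is a finite set of instances, or of plays, on which no rule succeeds.

**Lemma 2.** *(Separation) Let $G_1,\dots,G_n$ be continuous concave functions on a nonempty compact convex set $K$. If no point of $K$ makes all of them nonnegative, then there are positive integers $w_k$ with $\sum_kw_kG_k<0$ on $K$.*

*Proof.* The set $\{u\in\mathbb R^n:u\le G(x)\text{ for some }x\in K\}$ is closed and convex, and it misses the origin. So some vector $w$ satisfies $\sup w\cdot u<0$ over this set. The set is downward closed, which forces $w\ge0$. Since $G$ is bounded, a small perturbation makes $w$ positive and rational. Finally, clear denominators. □

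### B.1 From (i) to (ii)

Suppose that (ii) fails. Then there are a list of inventories and a finite set $\mathcal I$ of instances on which no rule succeeds.

Let $K$ be the set of rules on the histories of $\mathcal I$ that keep each inventory in its feasible set on each instance of $\mathcal I$. These rules may violate requests. The set $K$ is compact and convex, and it contains the zero rule. Lemma 2 gives positive weights $\pi_I$ and $\mu_{\eta j}$ such that, for all $x\in K$,

$$\sum_{I}\pi_I\Bigl(\mathrm{ALG}_x(I)-\frac{\mathrm{OPT}(I)}\alpha\Bigr)+\sum_{\eta,j}\mu_{\eta j}\bigl(d_j-A_j\cdot x(\eta)\bigr)<0.\tag{9}$$

Here $\eta$ ranges over histories, and $j$ ranges over the requests in the last slot of $\eta$.

Let $\pi(\eta)$ be the total weight of the instances that begin with $\eta$. Define

$$\lambda_{\eta j}=\frac{\mu_{\eta j}}{\pi(\eta)},\qquad\beta_e(\eta)=\sum_j\lambda_{\eta j}A_{je}\ge0.$$

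These tolls depend only on the history. Let each inventory play its winning strategy against them. This defines a rule $x\in K$.

Write $x^i$ and $\beta^i$ for the decisions and tolls of inventory $i$ in instance $I$. The left side of (9) equals

$$\sum_I\pi_I\Bigl[\sum_i\bigl(f_{\omega^i}(x^i)-\beta^i\cdot x^i\bigr)+\sum_{(\eta,j)\text{ in }I}\lambda_{\eta j}d_j-\frac{\mathrm{OPT}(I)}\alpha\Bigr].$$

Let $y$ be an optimal solution of $I$, and apply (3) to each $y^i$. The bracket is then at least $\sum_{(\eta,j)\text{ in }I}\lambda_{\eta j}(d_j-A_j\cdot y)$, which is nonnegative. This contradicts (9).

### B.2 From (iii) to (i)

Clearly (ii) implies (iii). Suppose that the toll game for $\Pi$ has no winning strategy. Choose finitely many distinct plays $(\omega^k,\beta^k)$ that cannot all be won. Write $f_k=f_{\omega^k}$, and let $y^k$ attain the maximum in (3) for play $k$.

Let $K$ be the set of rules on the prefixes of these plays that are feasible on each play. Write $x^k$ for the decisions of such a rule on play $k$. By Lemma 2, there are positive integers $m_k$ such that

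$$\sum_km_k\bigl(f_k(x^k)-\beta^k\cdot x^k\bigr)<\sum_km_k\Bigl(\frac{f_k(y^k)}\alpha-\beta^k\cdot y^k\Bigr)\qquad\text{for all }x\in K.\tag{10}$$

**Step 1: The instance.** Take $\sum_km_k$ inventories. Assign plays to them uniformly at random, so that exactly $m_k$ receive play $k$. An inventory with play $k$ receives the inputs $\omega^k$.

For each prefix $\eta$ of length $t$, let its *group* be the inventories whose plays begin with $\eta$. For each offer $e$ in the last input of $\eta$, create one request in slot $t$. It contains offer $e$ of every inventory in the group, and its demand is

$$d_{\eta e}=\sum_{k\text{ beginning with }\eta}m_k\,y^k_{t,e}.$$

This is a matching instance. Using $y^k$ for every inventory with play $k$ is feasible, so $\mathrm{OPT}\ge\sum_km_kf_k(y^k)$.

**Step 2: Averaging an algorithm.** Fix a feasible randomized algorithm. Let $\bar x(\eta)$ be the expected average of its slot-$t$ decisions over the group of $\eta$.

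Condition on the algorithm's coins and on the first $t$ slots of every inventory's play. This determines the instance up to slot $t$, and hence the decisions in that slot. Within each group, the complete plays are still assigned uniformly at random. Therefore, for each play $k$ beginning with $\eta$, the expected average slot-$t$ decision of the inventories with play $k$ is also $\bar x(\eta)$.

It follows that $\bar x^k$ is an expectation of averages of points of $X_{\omega^k}$, so $\bar x\in K$. Jensen's inequality gives

$$\mathbb E[\mathrm{ALG}]\le\sum_km_kf_k(\bar x^k).$$

**Step 3: Removing the tolls.** Multiply request $(\eta,e)$ by the toll on $e$ at $\eta$, sum over requests, and take expectations. This gives

$$\sum_km_k\,\beta^k\cdot\bar x^k\le\sum_km_k\,\beta^k\cdot y^k.$$

Adding this to (10) yields $\mathbb E[\mathrm{ALG}]<\sum_km_kf_k(y^k)/\alpha$. By Step 1, the algorithm is not $\alpha$-competitive on some realization of the instance. □

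## C Proof of Theorem 2

Replacing decisions by their expectations, we may assume that the given algorithm is deterministic. Put $c=1-e^{-1/\alpha_1}$. We construct a winning strategy for the toll game with $\alpha=1/c$.

For $\tau\in[0,c]$, simulate the algorithm with a request $x_e\le0$ for every offer with $\beta_e>\tau p_e$. Call its decisions $x^\tau$. Play

$$x=\int_0^cx^\tau\,\frac{\alpha_1\,d\tau}{1-\tau}.$$

The density integrates to 1, and the integrand is piecewise constant in $\tau$ at each history. So $x$ is a feasible online decision.

By construction, $(p-\beta)\cdot x^\tau\ge(1-\tau)\,p\cdot x^\tau$. For any $y\in X_\omega$, setting the forbidden coordinates to zero gives a feasible solution of the simulated instance. Hence

$$(p-\beta)\cdot x\ \ge\ \int_0^c\alpha_1\,p\cdot x^\tau\,d\tau\ \ge\ \int_0^c\sum_{e:\,\beta_e\le\tau p_e}p_ey_e\,d\tau\ =\ \sum_e(cp_e-\beta_e)^+y_e.$$

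This implies (3), and Theorem 1 applies.

Finally, the function $1/(1-e^{-u})-1/u$ has derivative $u^{-2}-(2\sinh(u/2))^{-2}>0$. Its value at $u=1/\alpha_1\le1$ is therefore at most $1/(e-1)$. □

## D Proofs for Section 4

### D.1 Proof of Lemma 1

For a trading inventory, the right side of (3) is the largest of $\ell/\alpha$ and the numbers $p_e/\alpha-\beta_e$.

Suppose that the shadow game can be won. In slot $t$ of the toll game, let $\varphi_t$ be the largest of $\ell$ and the net prices $p_e-\beta_e$. Sell the amount prescribed for $\varphi_t$ through an action that attains it. Every offer has $\beta_e\ge(p_e-\varphi_t)^+$, so $p_e/\alpha-\beta_e\le h(\varphi_t)$. Also $\ell/\alpha\le h(\varphi_t)$. Thus (3) holds.

Conversely, suppose that the toll game can be won. Given a shadow price $\varphi_t$, choose $p$ attaining (4). Present one offer with price $p$ and toll $(p-\varphi_t)^+$, or no offer if $p=\ell$. The right side of (3) becomes $\max_th(\varphi_t)$. Every action in slot $t$ has net price at most $\varphi_t$. Selling the same total amount at $\varphi_t$ therefore wins the shadow game. □

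### D.2 Regularity of the Recursion

**Lemma 3.** *(Regularity) Each $g_v$ is well defined, continuous and nondecreasing, and $g_u\le g_v$ when $u$ is below $v$. Each $\sigma_v$ is nonincreasing and lower semicontinuous.*

*Proof.* Let $\bar z=\max\{\ell,h(U)\}$. We use induction from the leaves, and also show that $g_v\le\bar z$ and that $\sigma_v=0$ on $[\bar z,\infty)$.

Each expression in (6) is nonincreasing and lower semicontinuous in $z$, and it vanishes for $z\ge\bar z$. Their supremum $\sigma_v$ has the same properties.

Each function $z-\ell\sigma_w(z)$ is then upper semicontinuous and equals $\bar z$ at $\bar z$. So the minimum in (5) exists and is at most $\bar z$. These functions also increase at rate at least 1 where they are finite. Hence, for $\varphi'\ge\varphi$,

$$0\le g_v(\varphi')-g_v(\varphi)\le h(\varphi')-h(\varphi).$$

Finally, moving down the tree only removes constraints from (5). □

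### D.3 Proof of Theorem 4

We show that each inventory satisfies $s\ge\sigma_v(z)$ after trading at node $v$. This holds at the root by assumption.

Suppose that it holds at $v$, and that the inventory moves to a child $u$. Put $\xi(\psi)=(g_u(\psi)-z)^+/(\psi-\ell)$. By (6),

$$s\ge\xi(\psi)+\sigma_u\bigl(z+(\psi-\ell)\xi(\psi)\bigr)\qquad\text{for all }\psi\in(\ell,U].\tag{11}$$

Thus $\xi$ is bounded, and it is continuous by Lemma 3. It follows that $g_u(\ell)\le z$, and that $Q$ is finite, continuous and nondecreasing on $[\ell,U]$.

**Step 1: The market can be cleared.** Extend each $Q_i$ as a constant beyond $U_i$. The function

$$\sum_e(p_e-\varphi_{i(e)})x_e+\sum_i\int_{\ell_i}^{\varphi_i}Q_i(\psi)\,d\psi$$

is continuous, affine in $x$ and convex in $\varphi$. By the minimax theorem, it has a saddle point on $\mathcal D\times\prod_i[\ell_i,U_i+1]$, with $x$ maximizing and $\varphi$ minimizing.

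Optimality in $x$ is (C1). Optimality in $\varphi_i$ gives (C2) whenever $\varphi_i\le U_i$.

If $\varphi_i>U_i$, then $X_i=0$ because $\mathcal D$ is downward closed. Optimality in $\varphi_i$ then gives $Q_i(\varphi_i)=0$. Lower $\varphi_i$ to $U_i$. The offers of $i$ still have nonpositive coefficients, so (C1) and (C2) both hold.

**Step 2: The invariant is preserved.** For $\ell<\psi\le\varphi$, we have $(\psi-\ell)\xi(\psi)\le(\varphi-\ell)Q(\varphi)$. Use the monotonicity of $\sigma_u$ in (11), and take the supremum over such $\psi$. This gives

$$s\ge Q(\varphi)+\sigma_u\bigl(z+(\varphi-\ell)Q(\varphi)\bigr).$$

Lower semicontinuity extends this inequality to $\varphi=\ell$.

By (C2), the updated state therefore satisfies $s\ge\sigma_u(z)\ge0$. It also satisfies $z\ge g_u(\varphi)$: for $\varphi>\ell$ the sale is at least $\xi(\varphi)$, and the case $\varphi=\ell$ was noted after (11). The floor sale leaves $z$ unchanged and preserves the invariant. In particular, MCA is feasible.

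**Step 3: The competitive ratio.** Let $R_i$ be the revenue of inventory $i$ when its sales through offers are valued at the prices $\varphi_{i,t}$ and its floor sales at $\ell_i$. Then $R_i=z_i-\ell_is_i$.

The inventory closes at a marked node $w$, where $s_i=\sigma_w(z_i)$. Since $z_i$ never decreases, Step 2 and (5) give $R_i\ge h_i(\varphi_{i,t})$ for every slot $t$ in which it was open.

Let $y$ be an optimal solution. For each action $e$, write $\varphi_e$ for the shadow price of its inventory in its slot. Floor sales count as actions with $p_e=\ell_{i(e)}\le\varphi_e$. By (C1) and downward closure,

$$\mathrm{ALG}=\sum_{\text{offers }e}(p_e-\varphi_e)x_e+\sum_iR_i\ \ge\ \sum_e(p_e-\varphi_e)^+y_e+\sum_iR_i.$$

The solution $y$ sells at most one unit of each inventory, and $R_i\ge0$. Therefore, by (4),

$$\mathrm{ALG}\ge\sum_ey_e\bigl[(p_e-\varphi_e)^++h_{i(e)}(\varphi_e)\bigr]\ge\sum_e\frac{p_ey_e}\alpha=\frac{\mathrm{OPT}}\alpha.\qquad\square$$

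### D.4 Proof of Theorem 3

Sufficiency is Theorem 4. For necessity, Theorem 1 and Lemma 1 give a winning strategy in the shadow game of each type. We claim that after any history ending at node $v$, this strategy satisfies:

- **(a)** $s\ge\sigma_v(z)$;
- **(b)** $z\ge g_v(\varphi)$, if $v$ is not the root and $\varphi$ is the current price.

Assume both claims at all nodes strictly below $v$.

*Proof of (a).* The claim is trivial at a leaf. Otherwise, unrolling (6) shows that $\sigma_v(z)$ is the supremum of

$$\sum_t\frac{\hat z_t-\hat z_{t-1}}{\varphi_t-\ell},\qquad\text{where }\hat z_0=z,\quad\hat z_t=\max\{\hat z_{t-1},g_{u_t}(\varphi_t)\}.$$

The supremum is over downward paths $u_1,u_2,\dots$ from a child of $v$ to a leaf, and over prices in $(\ell,U]$. Fix such a path and such prices. Call step $t$ *active* if $\hat z_t>\hat z_{t-1}$.

The prices at active steps increase. Indeed, if $t<t'$ are active, then Lemma 3 gives

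$$g_{u_{t'}}(\varphi_{t'})>\hat z_t=g_{u_t}(\varphi_t)\ge g_{u_{t'}}(\varphi_t).$$

Let the adversary follow this path, with price $\varphi_t$ at active steps and price $\ell$ elsewhere. Renumber the active steps as $1,\dots,n$. Let $z_t$ be the strategy's value after the $t$-th of them, with $z_0=z$. The value does not change at the other steps, so

$$s\ge\sum_{t=1}^n\frac{z_t-z_{t-1}}{\varphi_t-\ell}.$$

Because the prices increase, each of $z_1,\dots,z_n$ has a positive coefficient in this sum. Claim (b) below $v$ gives $z_t\ge\hat z_t$. This proves (a).

*Proof of (b).* Let $w$ be marked, at or below $v$. The adversary can move to $w$ with all further prices equal to $\ell$, and close there. The value $z$ does not change. By (a) at $w$, the final revenue is at most $z-\ell\sigma_w(z)$. It must be at least $h(\varphi)$. This holds for every such $w$, so $z\ge g_v(\varphi)$.

At the root, (a) reads $1\ge\sigma_{\rm root}(\ell)$. □

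## E Proofs of Corollaries 1 and 2

**Corollary 1.** In both cases, (5) gives $g_v=\bar h$ at every node, and $\bar h(\ell)=\ell$. In the unrolled form of (6), replacing each price by the running maximum does not change the sum. Shorter paths can be padded by repeating a price. Thus $\sigma_{\rm root}(\ell)=F_N(\alpha)$, and Theorem 3 applies.

An exact horizon is automatically shared by all inventories. If $\ell=0$, the lower bound for the exact horizon $N$ applies to any tree of depth $N$, since the adversary can send all inventories along a deepest path. □

For the rest of this appendix and the next, let $\ell=0$ and scale so that $P=[1,\theta]$. Put $\gamma=1/\alpha$ and $a=1-\gamma$, with $\alpha>1$. Then

$$h(\varphi)=(\varphi-a)^+\ \text{ for }\varphi\le1,\qquad h(\varphi)=\gamma\varphi\ \text{ for }\varphi\ge1.$$

In (8) we may take $\varphi_0=a$ and all prices at least $a$. Since $h(\varphi)/\varphi$ is nondecreasing, we may also take $\varphi_N=\theta$.

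For a fixed sequence of prices, each $h(\varphi_t)$ has a nonnegative coefficient in (8), and the last contributes $h(\theta)/\theta=\gamma$. Hence $F_N$ is strictly decreasing in $\alpha$, and any root of $F_N=1$ is the optimal ratio.

**Corollary 2.** The sum in (8) decreases in $\varphi_1$ on $[1,\theta]$. For $\varphi_1=u\in[a,1]$, it equals

$$1-\frac au+\gamma-\frac{u-a}\theta,$$

which is largest at $u=\min\{1,\sqrt{a\theta}\}$.

If $a\theta\le1$, then $F_2=1-a+(1-\sqrt{a/\theta})^2$. This equals 1 at $a=\theta/(1+\sqrt\theta)^2$. That value satisfies $a\theta\le1$ exactly when $\theta\le(3+\sqrt5)/2$.

If $a\theta\ge1$, then $F_2=\gamma(2-1/\theta)$. This equals 1 at $\alpha=2-1/\theta$. That value satisfies $a\theta\ge1$ exactly when $\theta\ge(3+\sqrt5)/2$. □

## F Proof of Theorem 5

Take $\alpha=\alpha_{\rm L}(N)$ and $r=\theta^{-1/(N-1)}$. Put $\mu=\gamma\alpha_{\rm L}'(N)=\gamma(1-r+r\ln r)$. Direct substitution gives

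$$\gamma+(N-1)\mu+\gamma r\ln\theta=1,\qquad(1-\sqrt a)^2=\gamma\Delta.\tag{12}$$

The inequality $\ln(x/r)\le x/r-1$ gives

$$\gamma(1-x)\le\mu-\gamma r\ln x\qquad\text{for all }x>0.\tag{13}$$

**Part (i).** The hypotheses say that $a\ge1/2$ and $(1-\sqrt a)^2\le\mu$. Geometric prices from 1 to $\theta$ make the sum in (8) equal to 1. It remains to show that no sequence gives more.

Let $k\le N-1$ be the number of prices among $\varphi_1,\dots,\varphi_N$ that are below 1. If $k=0$, the first term is $\gamma$, and (13) bounds the others by $(N-1)\mu+\gamma r\ln\theta$ in total. By (12), the sum is at most 1.

Now let $k\ge1$, and write $u=\varphi_k$ and $x=1/\varphi_{k+1}$. By AM-GM, the first $k$ terms total at most $k(1-(a/u)^{1/k})$. This expression is concave in $k$. Its increment from $k=1$ to $k=2$ is

$$(1-\sqrt{a/u})^2\le(1-\sqrt a)^2\le\mu.$$

So the first $k$ terms total at most $1-a/u+(k-1)\mu$.

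Term $k+1$ equals $\gamma-(u-a)x$. By (13), the remaining terms total at most $(N-k-1)\mu+\gamma r\ln(\theta x)$. In view of (12), it suffices to prove

$$1-\frac au-(u-a)x\le\mu-\gamma r\ln x\qquad\text{for }u\in[a,1],\ x\in(0,1].\tag{14}$$

*Case 1: $x\le a$.* The left side is nondecreasing in $u$. At $u=1$ it equals $\gamma(1-x)$, and (13) applies.

*Case 2: $a\le x\le1$.* By AM-GM, the left side is at most $(1-y)^2$, where $y=\sqrt{ax}\ge a\ge1/2$. As a function of $\ln x$, this bound has second derivative $y(y-1/2)\ge0$. The right side of (14) is affine in $\ln x$, so it is enough to compare them at the endpoints. At $x=a$ the comparison is (13). At $x=1$ it is the hypothesis $(1-\sqrt a)^2\le\mu$.

**Part (ii).** Use the prices $\sqrt a$ and 1, followed by $N-2$ geometric steps up to $\theta$. The sum in (8) is

$$2(1-\sqrt a)+\gamma\bigl(\alpha_{\rm L}(N-1)-1\bigr)=\gamma\bigl(\Delta+\alpha_{\rm L}(N-1)\bigr)>1.$$

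For these fixed prices, the sum still exceeds 1 when $\alpha$ is increased slightly. Hence $\alpha^*(N)>\alpha_{\rm L}(N)$.

**Part (iii).** Write $\lambda=\ln\theta$, $n=N-1$ and $b=\lambda/n$. We have

$$\frac1{4\alpha}\le\Delta\le\frac1{4(\alpha-1)},\qquad\alpha\le1+\lambda,\qquad\alpha_{\rm L}'(N)=1-e^{-b}-be^{-b}\le\frac{b^2}2.$$

By concavity, $\alpha_{\rm L}(N)-\alpha_{\rm L}(N-1)\le\lambda^2/(2(N-2)^2)$. So part (ii) applies whenever $(N-2)^2>2\lambda^2(1+\lambda)$. This proves the second claim.

For the first claim, note that $\alpha\ge\alpha_{\rm L}(3)\ge2$ once $\theta\ge4$. Part (i) then applies if

$$4n(1-e^{-b})(1-e^{-b}-be^{-b})\ge1.\tag{15}$$

Fix $\delta>0$, small in terms of $\varepsilon$. There are three ranges.

- If $b\ge2$, then (15) holds because $n\ge2$.
- If $\delta\le b\le2$, then $n\ge\lambda/2$, so (15) holds for large $\lambda$.
- If $b\le\delta$, the left side is $(1-O(\delta))\,2\lambda^3/n^2$. This is at least 1 when $n\le(1-\varepsilon)\sqrt2\,\lambda^{3/2}$. □

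## G Proof of Theorem 6

A rate-limited inventory is a convex online problem, so Theorem 1 applies. The two translations in Appendix D.1 work slot by slot. They reduce the toll game to a shadow game in which the trader sells at most $1/k$ per slot, and must earn the average of the $k$ largest values $h(\varphi_t)$. For $P=[L,U]$ and $\ell=L$, this game is rate-limited OTP itself.

**Lower bound.** Suppose that this game can be won, and let $n=\lfloor N/k\rfloor$. Given $n$ prices online, simulate $N-kn$ slots at price $\ell$ and then repeat each price $k$ times. At each real price, sell the total amount sold at its copies. Add the sales from the initial slots to the first real slot. This wins the unrestricted shadow game with exact horizon $n$, so $\alpha\ge\alpha^*(n)$.

**Upper bound.** Let $n=\lceil N/k\rceil$, and suppose that $F_n(\alpha)\le1$. Keep $k$ records, each initially $\ell$. In slot $t$, let $q$ be the smallest record. If $\varphi_t>q$, replace $q$ by $\varphi_t$ and plan the sale

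$$\xi_t=\frac{\bar h(\varphi_t)-\bar h(q)}{k(\varphi_t-\ell)}.$$

Otherwise plan $\xi_t=0$. Since $\ell\le\bar h(\varphi)\le\varphi$, we have $\xi_t\le1/k$. The final records are the $k$ largest prices. By telescoping, $\ell+\sum_t(\varphi_t-\ell)\xi_t$ is the average of $\bar h$ over these prices, which is at least the required revenue.

We next show that $\sum_t\xi_t\le1$. Sort the prices that became records as $\psi_1\le\dots\le\psi_M$, where $M\le N$. Put $\psi_j=\ell$ for $1-k\le j\le0$. Let $q_j$ be the record that $\psi_j$ replaced.

The $q_j$ occupy distinct positions in the list $\psi_{1-k},\dots,\psi_M$. The weights $1/(\psi_j-\ell)$ are positive and nonincreasing. The rearrangement inequality therefore gives

$$k\sum_t\xi_t=\sum_{j=1}^M\frac{\bar h(\psi_j)-\bar h(q_j)}{\psi_j-\ell}\le\sum_{j=1}^M\frac{\bar h(\psi_j)-\bar h(\psi_{j-k})}{\psi_j-\ell}.$$

Split the last sum by the residue of $j$ modulo $k$. Each of the $k$ parts is a sum of the form (8) with at most $n$ terms. Hence $\sum_t\xi_t\le F_n(\alpha)\le1$.

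Finally, with stock $s_{t-1}$ before slot $t$, sell

$$x_t=\max\Bigl\{\xi_t,\ s_{t-1}-\frac{N-t}k\Bigr\}.$$

Since $N\ge k$, induction gives $s_t\le(N-t)/k$ and $x_t\le1/k$. While the first term is the maximum, the stock stays nonnegative because $\sum_t\xi_t\le1$. Once the second term is the maximum, $s_t=(N-t)/k$ holds from then on. Thus exactly one unit is sold, and the revenue is

$$\ell+\sum_t(\varphi_t-\ell)x_t\ \ge\ \ell+\sum_t(\varphi_t-\ell)\xi_t.$$

This wins the game. □
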